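\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb}
\let\proof\relax \let\endproof\relax
\usepackage{amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Safe}{\mathcal{SS}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\LARGE \bf Decentralized Learning Model Predictive Control Attains the Best Accessible Completion Time, with an Iteration Bound Additive over the Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

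\begin{document}
\maketitle

\begin{abstract}
We give an optimality guarantee for decentralized learning model predictive control of agents with nonlinear decoupled dynamics, coupled state constraints and a minimum-time objective. Zhu, St\"urz, Rosolia and Borrelli proved persistent feasibility, finite-time convergence and non-increasing completion times, but not that these times ever improve. We modify their scheme so that one agent at a time explores. With exact models and globally solved local problems, feasibility and finite-time convergence are retained. After $O(\sum_i K_i^{2L})$ iterations, the closed loop is at least as fast as every accessible plan, meaning a plan obtained from the initial one by deformations that keep a clearance and a controllability margin. Here $K_i$ is the number of grid cells of agent $i$ alone, and the prediction horizon is $3L-1$. Given a strictly feasible initial plan, a fine enough grid and no deadline on exploratory runs, this covers every strictly feasible plan of a convex problem with controllable linear agents. For unicycles or double integrators among arbitrary obstacles, it covers every plan that is strictly feasible also between sampling times. For $L=1$ we prove a matching lower bound for all decentralized schemes whose local constraints contain a recorded plan. Exploratory runs may be slower than earlier runs, and we also give a monotone variant with a local guarantee. The bounds count task iterations, not computation.
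\end{abstract}

\section{Introduction}

This paper asks how good a trajectory decentralized Learning Model Predictive Control (LMPC) can learn, and how many executions of the task it needs. In LMPC, states visited in earlier executions form the terminal set of a receding horizon controller \cite{lmpc,mintime}. Zhu et al.\ \cite{zhu} carried this idea over to dynamically decoupled agents with coupled state constraints. Between executions, a coordinator splits the coupled constraint into local ones. The agents then run without communicating. Theorem~1 of \cite{zhu} gives persistent feasibility, finite-time convergence and non-empty safe sets, and its corollary gives non-increasing completion times. A controller that repeats the initial trajectory forever has all these properties, so they do not bound the gap to the centralized optimum.

Optimality results for LMPC concern other architectures. For a single linear system, fixed points are optimal under a constraint qualification \cite{licq}. The distributed scheme of \cite{sturz} has a conditional guarantee of the same kind, for linear dynamics and convex costs, and it communicates at every time step. The multi-modal LMPC of \cite{mm} asymptotically attains the performance of the best of its modes. For nonlinear multi-agent systems, the recent scheme of \cite{games} uses a joint safe set and guarantees feasibility and non-degradation. Decentralized contingency MPC \cite{studt} addresses safety and convergence. We know of no bound on the optimality gap, or on the number of iterations, in the setting of \cite{zhu}.

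Near-optimality is better understood in motion planning. The product of single-robot roadmaps contains near-optimal joint paths \cite{drrt,dayan}. The work closest to ours in this line is \cite{dta}, which proves a similar property for differentially flat robots and finds plans by negotiation. These planners may use any motion that the model allows. In LMPC, a motion enters the safe set only after it has been executed, and that execution must itself be safe for the whole team. The difficulty is to collect the right data under this restriction.

We make three contributions.
\begin{enumerate}
\item We add an optimality statement to \cite[Thm.~1]{zhu}. After a number of iterations that is a sum of single-agent terms, our scheme is at least as good as every accessible plan (Theorem~\ref{thm:main}). At a fixed number of cells per agent, the bound is linear in the number of agents.
\item We identify accessible plans when the initial plan is strictly feasible and the grid is fine. Under local controllability, they include all strictly feasible deformations of the initial plan that meet the exploration deadlines (Corollary~\ref{cor:class}). For two vehicle classes, and without deadlines, they include all plans that are strictly feasible also between samples, in any homotopy class (Corollaries~\ref{cor:driftless} and~\ref{cor:double}).
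\item We show that the bound is sharp up to a constant factor for $L=1$ (Theorem~\ref{thm:lower}). We also give a task on which centralized LMPC with a sampled safe set and a fixed horizon needs exponentially more iterations (Proposition~\ref{prop:central}).
\end{enumerate}

Several ingredients are borrowed. The architecture and the feasibility argument come from \cite{zhu,lmpc}, and the search in a product graph from \cite{drrt,dayan}. Our anchors follow state lattices \cite{lattice}, with connections tested on demand as in \cite{lazy}. Charging each exploratory run to one factor of a product system is the counting idea of \cite{factored}. Comparing with what can be reached safely is customary in safe exploration \cite{safemdp}.

\section{Preliminaries}

\subsection{System Description}

All distances are in the maximum norm, and vector inequalities hold componentwise. Agent $i\in\{1,\dots,M\}$ obeys
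\begin{equation}\label{eq:dyn}
x_{i,t+1}=f_i(x_{i,t},u_{i,t}),\quad x_{i,t}\in\X_i,\quad u_{i,t}\in\U_i,
\end{equation}
where $\X_i\subset\mathbb{R}^{n_i}$ is bounded. With $\X=\prod_i\X_i$, the joint state must stay in
\[
\G=\{x\in\X : g(x)\le0\}.
\]
Every iteration starts at $x_S$. The goal $x_F\in\G$ is an equilibrium for some admissible input. As in \cite{zhu}, the models are exact and the constraints are imposed at sampling times.

A \emph{path} of agent $i$ is a state sequence that satisfies \eqref{eq:dyn} for some inputs. Its length is its number of transitions. A \emph{plan} $y$ consists of one infinite path per agent, with $y_0=x_S$, $y_t\in\G$ for all $t$, and $y_t=x_F$ for all large $t$. Distances between sequences are maxima over time.

\subsection{Control Objective}

The completion time of agent $i$ in a plan $y$ is
\[
T_i(y)=\min\{t : y_{i,k}=x_{i,F}\ \text{for all } k\ge t\}.
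\]
Write $T(y)$ for the vector of these times. We minimize $\Phi(T(y))$ for a non-decreasing $\Phi:\mathbb{N}^M\to\mathbb{N}$. The centralized minimum-time problem of \cite{zhu} corresponds to the \emph{makespan} $\Phi(T)=\max_iT_i$. The closed-loop trajectory of iteration $q$ is $x^q$, and $T^q=T(x^q)$.

\begin{assumption}\label{asm:init}
A plan $x^0$ is given, together with its inputs.
\end{assumption}

This is Assumption~2 of \cite{zhu}. The constraint decomposition, which is the subject of Assumption~1 there, will be constructed explicitly.

\subsection{Learning Model Predictive Control}\label{sec:lmpc}

A path of agent $i$ is \emph{recorded} if agent $i$ has executed each of its transitions at some time in some past iteration, iteration $0$ included. In particular, resting at $x_{i,F}$ is recorded. A plan is recorded if its $M$ paths are. Such a plan need not have been executed as a whole.

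\begin{definition}\label{def:class}
A scheme is \emph{data-based and decentralized} if, before each iteration, it chooses a recorded plan $z$ and sets $\B_{i,t}$ with
\begin{equation}\label{eq:product}
z_t\in\B_{1,t}\times\dots\times\B_{M,t}\subseteq\G\quad\text{for all }t,
\end{equation}
and each agent then executes a path with $x_{i,t}\in\B_{i,t}$.
\end{definition}

The inclusion in $\G$ makes communication unnecessary, and $z$ certifies that the local constraints can be met. The scheme of \cite{zhu} is of this type, with $z=x^{q-1}$, and so is ours.

By \emph{centralized LMPC with horizon $N$} we mean any scheme in which every executed joint state can be steered, in $N$ feasible steps, to a joint state executed in an earlier iteration. The sampled terminal set of \cite{lmpc} enforces this property.

\section{Problem Formulation}

The design parameters are a resolution $\varepsilon>0$, an integer $L\ge1$, a horizon $N\ge3L-1$, and deadlines $D_i\in\mathbb{N}\cup\{\infty\}$ with $D\ge T^0$. The coordinator uses $\X$, $\G$, the closed-loop data and the reports described below. It does not use $f_i$ or $\U_i$.

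\subsection{Labels and Probes}

Partition $\X_i$ into $K_i$ non-empty \emph{cells} of diameter at most $\varepsilon$, so that each state of $x_i^0$ is a cell by itself. A grid gives $O(\varepsilon^{-n_i})$ cells, plus one for each distinct state of $x^0_i$. Fix a point in each cell, its \emph{anchor}, and let $\pi_i(x)$ be the anchor of the cell containing $x$. Both $x_{i,S}$ and $x_{i,F}$ are anchors.

A \emph{label} of agent $i$ is a sequence of cells $(c_0,\dots,c_\ell)$ of length $\ell\in\{1,\dots,2L-1\}$. The total number of labels is
\begin{equation}\label{eq:Z}
Z=\sum_{i=1}^M\ \sum_{k=2}^{2L}K_i^{k}.
\end{equation}
A path $(\sigma_0,\dots,\sigma_\ell)$ \emph{realizes} the label if $\sigma_k\in c_k$ for all $k$, and $\sigma_0$ and $\sigma_\ell$ are anchors. A label is \emph{confirmed} if a recorded path realizes it. It is \emph{rejected} if the agent has reported that no path realizes it. Otherwise it is \emph{open}.

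A \emph{probe} consists of
\begin{itemize}
\item a recorded plan $z$ with $T(z)\le D$, and an agent $i$;
\item a window $[s,s']$ with $s'\le\min\{s+N,D_i\}$;
\item one label, or two labels of which the second starts in the last cell of the first. Their total length is $s'-s$, and they lead from the anchor $z_{i,s}$ to the anchor $z_{i,s'}$.
\end{itemize}
A probe defines target sets $\C_t$. Inside the window, $\C_t$ is the cell prescribed for time $t$, reduced to its anchor at the ends of each label. Outside the window, $\C_t=\{z_{i,t}\}$.

The probe is \emph{safe} if, for every $t$, replacing $z_{i,t}$ by any point of $\C_t$ leaves $z_t$ in $\G$. It is \emph{available} if it is safe, none of its labels is rejected, and at least one is open.

\subsection{Constraint Decomposition, Safe Sets and Value Function}

Each iteration is based on a recorded plan $z$ and has at most one probing agent. The probing agent $i$ receives
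\[
\B_{i,t}=\C_t\cup\{z_{i,t}\},\qquad \Safe_{i,t}=\{z_{i,t}\},
\]
and the stage cost $h_{i,t}(x)=\mathbf{1}(x\notin\C_t)$.

Every other agent $j$ keeps the minimum-time stage cost $h_{j,t}(x)=\mathbf{1}(x\ne x_{j,F})$. Its sets may be chosen freely, subject to \eqref{eq:product} and three conditions:
\begin{itemize}
\item $z_{j,t}\in\Safe_{j,t}\subseteq\B_{j,t}$;
\item each point of $\Safe_{j,t}$ has a recorded successor in $\Safe_{j,t+1}$;
\item $\B_{j,t}=\{x_{j,F}\}$ for $t\ge T_j(z)$.
\end{itemize}
The choice $\B_{j,t}=\Safe_{j,t}=\{z_{j,t}\}$ is always valid, because only safe probes are used. Larger sets, such as those cut out by the hyperplanes of \cite{zhu}, do not affect the guarantees.

For every agent $j$ and $x\in\Safe_{j,t}$, let $V_j(x,t)$ be the least value of $\sum_{k\ge t}h_{j,k}(\sigma_k)$ over recorded paths with $\sigma_t=x$ and $\sigma_k\in\Safe_{j,k}$. This value is finite.

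\subsection{The Finite Horizon Optimal Control Problem}

At time $t$, agent $j$ solves
\begin{equation}\label{eq:fhocp}
\begin{aligned}
\min\ \ &\sum_{k=0}^{N-1}h_{j,t+k}(x_{k|t})+V_j(x_{N|t},t+N)\\
\text{s.t.}\ \ &x_{0|t}=x_{j,t},\quad x_{k+1|t}=f_j(x_{k|t},u_{k|t}),\\
&u_{k|t}\in\U_j,\quad x_{k|t}\in\B_{j,t+k},\quad 0\le k<N,\\
&x_{N|t}\in\Safe_{j,t+N},
\end{aligned}
\end{equation}
and applies the first input. The cost takes values in $\mathbb{N}$, so a feasible problem has a minimizer. We assume that a global minimizer is found. Ties may be broken arbitrarily.

If the optimal value of the probing agent at time $s$ is positive, one of its labels cannot be realized (Proposition~\ref{prop:iteration}). The agent reports such a label after the iteration. Identifying it takes at most one further local feasibility problem, and naming it takes one bit.

\subsection{Decentralized Learning Model Predictive Control}

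Alg.~\ref{alg:main} executes available probes in any order until none is left. It then continues from the best recorded plan.

\begin{algorithm}[t]
\KwIn{$x^0$, $\varepsilon$, $L$, $N$, $D$, $\Phi$}
\While{some probe is available}{
 select one and send the local sets and costs\;
 run one iteration with \eqref{eq:fhocp}, agents in parallel\;
 store the transitions and the report, if any\;
}
$z\leftarrow$ a recorded plan minimizing $\Phi(T(z))$ subject to $T(z)\le D$\;
\For{all remaining iterations $q$}{
 run \eqref{eq:fhocp} based on $z$, with no probing agent\;
 $z\leftarrow x^q$\;
}
\caption{Decentralized LMPC with probes}
\label{alg:main}
\end{algorithm}

\begin{remark}
Finding a probe or a best recorded plan is a search in the product of the agents' finite data graphs. Its cost may be exponential in $M$. Minimizing the makespan is NP-hard already for robots on a graph \cite{yu}, and we make no claim of computational efficiency for the coordinator.
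\end{remark}

\section{Properties of the Decentralized LMPC}\label{sec:props}

We first analyze a single iteration. We then show that, once no probe is available, the data contain a close copy of every accessible plan.

\begin{proposition}\label{prop:iteration}
Under Assumption~\ref{asm:init}, the following hold in every iteration of Alg.~\ref{alg:main}.
\begin{enumerate}
\item[(a)] Problem \eqref{eq:fhocp} is feasible for all agents and times. The closed loop is a plan with $T^q\le D$, and $T^q_j\le T_j(z)$ for each non-probing agent $j$.
\item[(b)] If a probe is executed, at least one open label becomes confirmed or rejected. No realizable label is rejected.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) At $t=0$, the first $N$ steps of $z_j$ are feasible. Given a feasible solution at time $t$, delete its first step and append a recorded transition from its terminal state into $\Safe_{j,t+N+1}$. Since $\Safe_{j,t+N}\subseteq\B_{j,t+N}$, the result is feasible at time $t+1$. Hence $x_{j,t}\in\B_{j,t}$ for all $j$ and $t$, and $x_t\in\G$ by \eqref{eq:product}.

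For a non-probing agent, $\B_{j,t}=\{x_{j,F}\}$ from time $T_j(z)$ on. For the probing agent, the same holds from time $\max\{T_i(z),s'\}$ on. These times are finite and meet the deadlines.

(b) We have $x_{i,s}=z_{i,s}$, because $\B_{i,s}$ is a singleton. Suppose that all labels of the probe are realizable. Their realizations meet at anchors, so they can be concatenated and continued along $z_i$. Since $s+N\ge s'$, this is a solution of cost zero at time $s$. The shift used in (a) preserves cost zero, as $z_{i,t}\in\C_t$ for $t\ge s'$. Thus $x_{i,t}\in\C_t$ for all $t$, and all labels of the probe become confirmed.

Conversely, a solution of cost zero at time $s$ realizes all the labels. So if some label is not realizable, the optimal value is positive and such a label is reported. It was not confirmed, because recorded paths are paths. It had not been rejected, because the probe was available. Hence it was open.
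\end{proof}

We now define the plans against which the scheme is compared. A \emph{marked plan} is a pair $(y,H)$, where $y$ is a plan and $H\in\mathbb{N}^M$ satisfies $T(y)\le H\le D$. The \emph{cuts} of $H_i$ are $0$, $H_i$, and the multiples of $L$ in $[0,H_i-L]$. They divide $[0,H_i]$ into \emph{pieces}. If $H_i<2L$, there is at most one piece. Otherwise all pieces have length $L$ except the last, whose length is between $L$ and $2L-1$.

\begin{definition}\label{def:robust}
Let $\delta\ge2\varepsilon$. A marked plan $(y,H)$ is \emph{robust} if the following hold.
\begin{itemize}
\item[(R1)] For all $t$, each $x\in\X$ with $\|x-y_t\|\le2\delta$ lies in $\G$.
\item[(R2)] Let $[\tau,\tau']$ be a piece of agent $i$. Let $a,b\in\X_i$ be within $2\varepsilon$ of $y_{i,\tau}$ and $y_{i,\tau'}$, with $a=x_{i,S}$ if $\tau=0$ and $b=x_{i,F}$ if $\tau'=H_i$. Then some path on $[\tau,\tau']$ leads from $a$ to $b$ and stays within $\delta$ of $y_i$.
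\end{itemize}
\end{definition}

\begin{definition}\label{def:access}
A marked plan $(y,H)$ admits three moves.
\begin{itemize}
\item \emph{Deform:} pass to a robust $(y',H)$ with $\|y'-y\|\le\varepsilon$.
\item \emph{Tighten:} pass to a robust $(y,H')$ with $H'\le H$.
\item \emph{Drop a loop:} if $y_\tau=x_S$ for a multiple $\tau$ of $L$ with $\tau\le\min_iH_i-L$, delete the first $\tau$ steps and subtract $\tau$ from each $H_i$.
\end{itemize}
A plan $y$ is \emph{$\varepsilon$-accessible} if, for some $\delta\ge2\varepsilon$, finitely many moves lead from a marked plan $(x^0,H)$ to $(y,T(y))$.
\end{definition}

All agents may change at once in a move, and the number of moves is not bounded. The algorithm knows neither $\delta$ nor the moves.

A \emph{shadow} of $(y,H)$ is a recorded plan $z$ such that $T(z)\le H$, $\|z-y\|\le\delta+\varepsilon$, and $z_{i,\tau}=\pi_i(y_{i,\tau})$ for every agent $i$ and every cut $\tau$ of $H_i$.

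\begin{proposition}\label{prop:shadow}
Suppose that no probe is available. Then every marked plan reached from some $(x^0,H)$ by the moves of Definition~\ref{def:access} has a shadow.
\end{proposition}

\begin{proof}
\emph{Exchange step.} Let $y$ satisfy (R1), and let $z$ be a recorded plan with $T(z)\le D$ and $\|z-y\|\le2\delta$. Let $\sigma$ be a path of agent $i$ from $z_{i,s}$ to $z_{i,s'}$, where $s'\le\min\{s+N,D_i\}$. Suppose that $\sigma$ stays within $\delta$ of $y_i$ on $[s,s']$, and that it consists of one or two sections of length at most $2L-1$ whose ends are anchors.

The cells visited by these sections form the labels of a probe. On the window, its target sets lie within $\delta+\varepsilon\le2\delta$ of $y_i$, so it is safe by (R1). Its labels are realizable, hence not rejected. Since the probe is not available, they are all confirmed. We may therefore replace $z_i$ on $[s,s']$ by a recorded path that agrees with $\sigma$ at the ends of the sections and lies within $\delta+\varepsilon$ of $y_i$. The result is again a recorded plan that meets the deadlines and lies within $2\delta$ of $y$.

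We now use induction on the number of moves. The plan $x^0$ is its own shadow, since all its states are anchors. Let $z$ be a shadow of $(y,H)$.

\emph{Deform.} We have $\|z-y'\|\le\delta+2\varepsilon\le2\delta$, so the exchange step applies with $y'$. We treat the agents one after another. Let $\tau_0<\dots<\tau_r$ be the cuts of $H_i$. If $r=0$, there is nothing to do. If $r=1$, exchange with $\sigma=y'_i$ on $[0,H_i]$.

If $r\ge2$, take $k=1,\dots,r-1$ in turn. Before step $k$,
\[
z_{i,\tau_{k-1}}=\pi_i(y'_{i,\tau_{k-1}}),\qquad z_{i,\tau_{k+1}}=\pi_i(y_{i,\tau_{k+1}}).
\]
These two anchors and $\pi_i(y'_{i,\tau_k})$ are within $2\varepsilon$ of the corresponding states of $y'_i$. The first is $x_{i,S}$ if $k=1$, and the second is $x_{i,F}$ if $k=r-1$. Two applications of (R2) give a path between them that passes through $\pi_i(y'_{i,\tau_k})$ and stays within $\delta$ of $y_i'$. Its length is at most $3L-1\le N$, so we can exchange. After step $r-1$, every piece has been replaced and every cut carries the anchor of $y'_i$. Once all agents are treated, we have a shadow of $(y',H)$.

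\emph{Tighten.} Consider in turn each agent with $H_i'<H_i$. Let $s'$ be the first cut of $H_i$ with $s'\ge H'_i$. Then $z_{i,s'}=\pi_i(x_{i,F})=x_{i,F}$. Let $z_i$ rest from time $s'$ on. It agrees with $y_i$ there, so $z$ remains a recorded plan by (R1). If $H'_i=0$, this agent is done.

Otherwise let $[s,H_i']$ be the last piece of $H'_i$. The cuts of $H'_i$ up to $s$ are cuts of $H_i$, so they carry the correct anchors. By (R2), a path on this piece leads from $z_{i,s}$ to $x_{i,F}$ within $\delta$ of $y_i$. If $s'>H'_i$, add a second section that rests until $s'$. Its length is less than $2L-1$.

It remains to bound the window. We have $H'_i<s+2L$. If $s+2L\le H_i-L$, then $s+2L$ is a cut of $H_i$ and $s'\le s+2L$. If not, then $s'\le H_i\le s+3L-1$. In both cases $s'-s\le N$. The exchange step now gives a path that rests from time $H'_i$ on, as required.

\emph{Drop a loop.} The time $\tau$ is a cut for all agents, so $z_\tau=x_S$. The cuts of $H_i-\tau$ are the shifted cuts of $H_i$ from $\tau$ on. Deleting the first $\tau$ steps of $z$ therefore gives a shadow.
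\end{proof}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{asm:init} hold, let $N\ge3L-1$, and apply Alg.~\ref{alg:main} to the agents \eqref{eq:dyn}. Then:
\begin{enumerate}
\item Problem \eqref{eq:fhocp} is feasible for every agent, time and iteration, and all local and coupled constraints hold.
\item In every iteration, each agent $i$ reaches its goal in finite time $T_i^q\le D_i$.
\item All safe sets are non-empty.
\item At most $Z$ iterations contain a probe, with $Z$ given by \eqref{eq:Z}. In every other iteration, and so for all $q>Z$,
\[
\Phi(T^q)\le\Phi(T(y))\quad\text{for every $\varepsilon$-accessible plan $y$.}
\]
Along these iterations, each $T_i^q$ is non-increasing.
\end{enumerate}
\end{theorem}

\begin{proof}
Statements 1) and 2) are Proposition~\ref{prop:iteration}(a), and 3) holds because $z_{j,t}\in\Safe_{j,t}$.

A confirmed or rejected label never becomes open again. By Proposition~\ref{prop:iteration}(b), the while loop ends after at most $Z$ iterations. At that point, Proposition~\ref{prop:shadow} gives for each $\varepsilon$-accessible $y$ a recorded plan $z'$ with $T(z')\le T(y)\le D$. The minimizer $z$ chosen after the loop therefore satisfies $\Phi(T(z))\le\Phi(T(y))$. By Proposition~\ref{prop:iteration}(a), the next iteration has $T^q\le T(z)$, and each later one has $T^q\le T^{q-1}$.
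\end{proof}

Theorem~\ref{thm:main} needs no smoothness, convexity or controllability. These enter only when we check that a given plan is accessible. Call a path \emph{strict} if it lies in $\inte\X_i$ and is generated by inputs in $\inte\U_i$. Call a plan strict if its paths are strict and it lies in $\inte\G$.

\begin{assumption}\label{asm:ctrl}
For each strict path $\sigma$ of length between $L$ and $2L-1$, and each $\delta>0$, there is $\rho>0$ with the following property. Any two points within $\rho$ of the respective ends of $\sigma$ are joined by a strict path of the same length within $\delta$ of $\sigma$.
\end{assumption}

By the implicit function theorem, $\sigma$ has this property if $f_i$ is $C^1$ and the derivative of the final state with respect to the inputs has rank $n_i$. For controllable linear agents, the assumption thus holds once $L$ is at least every controllability index.

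\begin{proposition}\label{prop:family}
Let Assumption~\ref{asm:ctrl} hold. Let $(y(\mu),H)$, $\mu\in[0,1]$, be strict marked plans that depend continuously on $\mu$. For every small enough $\delta$ there is $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$, all of them are robust, and deform moves lead from $(y(0),H)$ to $(y(1),H)$.
\end{proposition}

\begin{proof}
The states of the family form a compact subset of $\inte\G$, so (R1) holds for small $\delta$. An agent with $H_i<2L$ satisfies (R2) with its own path.

For the other agents, fix $\mu$ and apply Assumption~\ref{asm:ctrl} with $\delta/2$ to the finitely many pieces of $y(\mu)$. This gives a common $\rho_\mu\in(0,\delta]$. By the triangle inequality, all members of the family within $\rho_\mu/2$ of $y(\mu)$ satisfy (R2) when $4\varepsilon\le\rho_\mu$. Finitely many of these neighborhoods cover the family, which defines $\varepsilon_0$. By uniform continuity, a fine subdivision of $[0,1]$ gives the moves.
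\end{proof}

\begin{corollary}\label{cor:class}
Let Assumptions~\ref{asm:init} and~\ref{asm:ctrl} hold. Suppose that a continuous family of strict plans, with completion times bounded by a finite $H\le D$, joins $x^0$ to $y$. Then $y$ is $\varepsilon$-accessible for all small $\varepsilon$. If $x^0$ is strict, the agents are linear, and $\G$ and all $\U_i$ are convex, this applies to every strict plan with $T(y)\le D$.
\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:family}, with a common $\delta$, to the given family and to the constant family $(y,T(y))$. Deform to $(y,H)$ and then tighten. In the convex case, use the family $(1-\mu)x^0+\mu y$.
\end{proof}

In the convex case we may take $D_i=\max_jT_j^0$ for all $i$. No iteration then exceeds the initial makespan. For small $\varepsilon$, the final makespan is at most that of every strict plan. It equals the centralized optimum whenever a strict plan attains that optimum.

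A probing iteration may be slower than its predecessor. The monotonicity of \cite[Cor.~1]{zhu} is recovered by the following \emph{restarted scheme}. Run Alg.~\ref{alg:main} with $D=T^0$ and $\Phi(T)=\sum_iT_i$. As soon as an iteration lowers some completion time, restart with its closed loop as initial plan and its completion times as deadlines. If the first iteration without a probe lowers none, restart from the same initial plan with $\varepsilon$ halved.

\begin{corollary}\label{cor:monotone}
Under Assumption~\ref{asm:init}, the restarted scheme satisfies 1)--3) of Theorem~\ref{thm:main} and $T^q\le T^{q-1}$ for all $q\ge1$. Let $\hat q$ be the first iteration at which $T^q$ takes its final value $T^\infty$.

Suppose also that Assumption~\ref{asm:ctrl} holds, that $x^0$ is strict, and that the scheme is run with $\X_i$, $\U_i$ and $\G$ replaced by their interiors. Then no continuous family of strict plans with $T\le T^\infty$ leads from $x^{\hat q}$ to a plan with $T\ne T^\infty$. In the convex case of Corollary~\ref{cor:class}, $T^\infty$ is Pareto optimal among all strict plans.
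\end{corollary}

\begin{proof}
The deadlines in iteration $q$ equal $T^{q-1}$, so the first part follows from Theorem~\ref{thm:main}. After iteration $\hat q$, the scheme restarts from $x^{\hat q}$ infinitely often, with $\varepsilon\to0$. If a family as described ended in $y$, then $y$ would become accessible by Corollary~\ref{cor:class}. Theorem~\ref{thm:main} would then give $\Phi(T^q)<\Phi(T^\infty)$ for some $q$, a contradiction. In the convex case, $x^{\hat q}$ is strict, so the segment from $x^{\hat q}$ to a dominating strict plan would be such a family.
\end{proof}

For the restarted scheme we claim no iteration bound.

\section{Multi-Vehicle Collision Avoidance}\label{sec:vehicles}

With obstacles and collision constraints, the best plan may lie in a different homotopy class from $x^0$. We show that two vehicle classes can still learn it when $D_i=\infty$ for all $i$. The deformation lets the team leave the goal, retrace the desired route backwards and return. Once this excursion reaches $x_S$, everything before it is a loop that can be dropped. No convexity of $\G$ is assumed.

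\subsection{Driftless Vehicles}

Let $f_i(x,u)$ be the time-one flow of $\dot x=\Psi_i(x)u$, with $\Psi_i$ smooth and $\U_i$ convex and symmetric about $0$.

\begin{corollary}\label{cor:driftless}
For these agents, let Assumptions~\ref{asm:init} and~\ref{asm:ctrl} hold, with $x^0$ strict and no deadlines. Let $y$ be a strict plan whose continuous-time motion stays in $\inte\G$. Then $y$ is $\varepsilon$-accessible for all small $\varepsilon$, and so $\Phi(T^q)\le\Phi(T(y))$ for $q>Z$.
\end{corollary}

\begin{proof}
Let $y$ have makespan $\bar T$ and joint inputs $u_0,\dots,u_{\bar T-1}$. Choose a multiple $t_1$ of $L$ with $t_1\ge\bar T+\max_iT_i^0$. For $\mu\in[0,\bar T]$, let $\alpha_k$ be the projection of $k+1-\mu$ onto $[0,1]$. Follow $x^0$ until time $t_1-\bar T$, apply
\[
-\alpha_{\bar T-1}u_{\bar T-1},\dots,-\alpha_0u_0,\ \alpha_0u_0,\dots,\alpha_{\bar T-1}u_{\bar T-1},
\]
and then rest. The team retraces the motion of $y$ back to its time $\mu$ and returns to $x_F$. This is a continuous family of strict plans, which we mark with $H_i=t_1+\bar T+L$.

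For $\mu=\bar T$ the plan is $x^0$. For $\mu=0$ it is at $x_S$ at time $t_1$ and then follows $y$. Deform by Proposition~\ref{prop:family}, drop the loop $[0,t_1]$, and tighten as in Corollary~\ref{cor:class}.
\end{proof}

The unicycle has an uncontrollable linearization at rest, but it is covered.

\begin{proposition}\label{prop:unicycle}
The sampled unicycle $\dot p=ve^{\mathrm{i}\psi}$, $\dot\psi=\omega$, with position $p\in\mathbb{C}$ and inputs $(v,\omega)$, $|\omega|<2\pi$, satisfies Assumption~\ref{asm:ctrl} with $L=3$.
\end{proposition}

\begin{proof}
Put $r_k=v_k\sin(\omega_k/2)/(\omega_k/2)$ and $\varphi_k=\psi_k+\omega_k/2$. For a fixed initial state, these are smooth coordinates on the input sequences, and
\[
p_{k+1}=p_k+r_ke^{\mathrm{i}\varphi_k},\qquad \psi_{k+1}=2\varphi_k-\psi_k .
\]
Consider a strict path of length $\ell\ge3$ on which the rank condition fails. Then some nonzero $(\nu,\kappa)\in\mathbb{C}\times\mathbb{R}$ satisfies, for all $k$,
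\[
\langle\nu,e^{\mathrm{i}\varphi_k}\rangle=0,\qquad
\langle\nu,\mathrm{i}r_ke^{\mathrm{i}\varphi_k}\rangle=2\kappa(-1)^{\ell-k},
\]
where $\langle\cdot,\cdot\rangle$ is the planar inner product. Necessarily $\nu\neq0$, so all directions $e^{\mathrm{i}\varphi_k}$ are parallel. Adding the equations for $k=0$ and $k=1$ gives $r_0e^{\mathrm{i}\varphi_0}+r_1e^{\mathrm{i}\varphi_1}=0$.

Now add the same small nonzero angle to $\varphi_0$ and $\varphi_1$. The final state does not change. The directions for $k=1$ and $k=2$ are no longer parallel, so the rank condition holds. Every strict path of length at least $3$ is thus arbitrarily close to a strict full-rank path with the same ends. The implicit function theorem, applied to the latter, gives the claim.
\end{proof}

\subsection{Acceleration-Controlled Vehicles}

Let each agent obey $p_{t+1}=p_t+v_t$, $v_{t+1}=v_t+u_t$, with start and goal at rest. Its velocities and inputs are restricted to convex sets. The joint position is restricted to an arbitrary bounded set $\Omega$, which encodes obstacles and collisions. A plan has \emph{margin} $\eta$ if the closed $\eta$-balls around its positions, velocities and inputs lie in the respective constraint sets. Here the required resolution is explicit and does not depend on $M$.

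\begin{corollary}\label{cor:double}
Take $L=2$, $N\ge5$ and no deadlines. Let $x^0$ and $y$ have margin $\eta>0$. Suppose that the closed $\eta$-neighborhood of the piecewise linear interpolation $\gamma$ of the positions of $y$ also lies in $\Omega$. If $\varepsilon\le\eta/24$, then $y$ is $\varepsilon$-accessible. Hence $\Phi(T^q)\le\Phi(T(y))$ for all $q>3\sum_iK_i^4$.
\end{corollary}

\begin{proof}
A plan is determined by its positions. Let $\bar T$ be the makespan of $y$. The curve $\gamma$ is constant on $[0,1]$ and on $[\bar T,\infty)$. Zero velocity and zero input have margin $\eta$, since they occur in $x^0$.

\emph{Slow excursion.} Take a large integer $r$, a time $t_0>\max_iT_i^0$, and an even $t_1\ge t_0+r\bar T$. For $\mu\in[0,\bar T]$, use the positions of $x^0$ up to time $t_0$, and then
\[
p_t=\gamma\big(\max\{\mu,|t-t_1|/r\}\big).
\]
The new velocities and inputs are $O(1/r)$ uniformly in $\mu$, so these plans have margin $\eta/2$ for large $r$. Mark them with $H_i=t_1+r\bar T+2$. For $\mu=\bar T$ we get $x^0$. For $\mu=0$, the state at time $t_1$ is $x_S$, and dropping the loop leaves $p_t=\gamma(t/r)$.

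\emph{Speeding up.} We use time scaling, as in \cite{scaling}. Let $p_t=\gamma(\lambda t)$ with $\lambda\in[1/r,1]$. This trajectory starts at rest. Each of its velocities is a nonnegative combination of velocities of $y$, with total weight $\lambda$. If $u_k$ are the inputs of $y$, its input at time $t$ is
\[
\sum_{k\ge1}\max\{\lambda-|k-\lambda(t+1)|,\,0\}\,u_{k-1}.
\]
At most two of these weights are positive. A single one is at most $\lambda$, and two sum to $2\lambda-1$. All total weights are therefore at most $1$, and convexity gives margin $\eta$. At $\lambda=1$ we obtain $y$, and we tighten to $T(y)$.

\emph{Robustness.} Both families are continuous and have margin $\eta/2$, so (R1) holds with $\delta=\eta/4$. Condition (R2) is trivial for an agent with at most one piece. All other pieces have length $\ell\in\{2,3\}$. Let the ends of such a piece be perturbed by at most $2\varepsilon$. Perturb the velocity at step $\ell-1$ by $\Delta p_\ell-\Delta p_0-\Delta v_0$, and leave any other intermediate velocity unchanged. This joins the perturbed ends. States change by at most $6\varepsilon\le\delta$ and inputs by at most $8\varepsilon\le\eta/2$, which proves (R2). Finally, $Z\le3\sum_iK_i^4$.
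\end{proof}

\section{Lower Bounds on the Number of Iterations}

We use one geometric fact. Two edges of a cubic grid either share a vertex or are at least one grid spacing apart. On a self-avoiding grid path or cycle, edges that are closer than the spacing are therefore equal or consecutive.

\subsection{Decentralized Schemes}

\begin{theorem}\label{thm:lower}
Let $n\ge1$, and let $M,J\ge2$ be even. There is a task with Lipschitz $f_i$ and $g$, in which each $\X_i$ is an $n$-dimensional cube of side $13$, with the following properties.
\begin{enumerate}
\item The initial makespan is $3$. The optimal makespan is $2$, and it is attained by a plan that is $\varepsilon$-accessible for $\varepsilon=1/(32J)$, $L=1$ and $D=T^0$.
\item Every data-based decentralized scheme has makespan $3$ in its first $MJ^{2n}/2$ iterations. This holds for any horizon, and even if the coordinator knows the dynamics.
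\end{enumerate}
\end{theorem}

On these tasks a grid gives $Z=\sum_iK_i^2=O(MJ^{2n})$. For $L=1$ and fixed $n$, the worst-case number of iterations is thus $\Theta(M\varepsilon^{-2n})$.

\begin{proof}
\emph{The task.} Write $\xi^{(1)}$ for the first coordinate of $\xi\in\mathbb{R}^n$. We define a self-avoiding path $\Gamma$ on the grid of spacing $1/J$ in the space of pairs $(a,b)\in\mathbb{R}^n\times\mathbb{R}^n$. Its middle part visits all grid points of the cube $(-5e_1,0)+[0,1]^{2n}$, from the lowest corner to the opposite one. The usual back-and-forth ordering does this, because $J+1$ is odd. A straight first part raises $b^{(1)}$ from $-2$ to $0$. A straight last part raises $b^{(1)}$ from $1$ to $3$ and ends with $b=F:=(3,1,\dots,1)$.

Let $\eta=1/(4J)$, and let $W$ be the closed $\eta$-neighborhood of $\Gamma$. Then $W\subset P\times Q$ for the disjoint boxes
\[
P=[-6,-3]\times[-1,2]^{n-1},\quad Q=[-\tfrac52,4]\times[-1,2]^{n-1}.
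\]
Put $S=-7e_1$ and $R=(\{S\}\times P)\cup W\cup(Q\times\{F\})$. Each agent has
\[
f_i((\xi,\zeta),u)=\big(u,\dist((\xi,u),R)\big),
\]
with $\X_i=[-8,5]^n\times\{0\}$ and $\U_i=[-8,5]^n$. We omit the zero coordinate. The admissible transitions are then exactly the pairs in $R$. Every agent starts at $S$ and has goal $F$. Its infinite paths are $(S,a,b,F,F,\dots)$ with $(a,b)\in W$. The completion time is $2$ if $b=F$, and $3$ otherwise.

Group the agents into pairs with states $(\xi_k,\xi'_k)$, $1\le k\le M/2$, and impose
\begin{gather}
\|\xi_k-\xi_k'\|\le\eta,\label{eq:tether}\\
\min\{\xi_{k}^{(1)}+1,\ 2-\xi_{k-1}^{(1)}\}\le0\quad(k\ge2).\label{eq:lock}
\end{gather}
In $x^0$, all agents use the first point of $\Gamma$.

\emph{Accessibility.} Move the transition $(a,b)$ of both agents of pair $1$ along $\Gamma$ to its end. Then do the same for pair $2$, and so on. Partners always coincide, and \eqref{eq:lock} holds with slack at least $1$. So (R1) holds with $\delta=2\varepsilon=\eta/4$. The perturbations allowed in (R2) keep each transition in $R$, so (R2) holds as well. The same is true for the final plan marked with $H_i=2$. This proves 1).

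\emph{The bound.} Number the edges of $\Gamma$ in order. Let the index of $w\in W$ be the largest number of an edge within $\eta$ of $w$. Since $3\eta<1/J$, points of $W$ at distance at most $\eta$ have indices that differ by at most $1$. Let $r_k^q$ be the largest index of a transition executed by pair $k$ up to iteration $q$.

By \eqref{eq:product} and \eqref{eq:tether}, each executed state is within $\eta$ of the partner's state in the recorded plan $z$ at the same time. Using this at times $1$ and $2$ gives
\begin{equation}\label{eq:slow}
r_k^q\le r_k^{q-1}+1 .
\end{equation}
Let $q_k$ be the first iteration, possibly $\infty$, in which $\xi_k^{(1)}\ge2$ at time $2$. Put $q_0=1$.

Before iteration $q_{k-1}$, all indices of pair $k$ belong to the first part of $\Gamma$. For $k=1$ this holds by the choice of $x^0$. For $k\ge2$, constraints \eqref{eq:lock} and \eqref{eq:tether} force $b^{(1)}\le-1+\eta$ for both partners. In iteration $q_k$, pair $k$ has an index in the last part. The middle part has $(J+1)^{2n}-1$ edges, so \eqref{eq:slow} gives
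\[
q_k\ge q_{k-1}-1+(J+1)^{2n}\ge q_{k-1}+J^{2n}.
\]
Makespan $2$ in iteration $q$ requires $q\ge q_{M/2}\ge1+MJ^{2n}/2$.
\end{proof}

\begin{remark}
Accessibility cannot be dropped from Theorem~\ref{thm:main}. Keep in $W$ only the neighborhoods of the first and last edges of $\Gamma$. The optimal plan is still feasible and robust. By the argument for \eqref{eq:slow}, however, no data-based decentralized scheme ever leaves the neighborhood of the first edge.
\end{remark}

\subsection{Centralized Schemes}

Recombining the data of single agents can be much faster than storing joint states. The next task shows this. Its duration is exponential in $M$.

\begin{proposition}\label{prop:central}
For each $M\ge5$ there is a task with $M$ scalar integrators on which Alg.~\ref{alg:main}, with the makespan objective, $N=2$ and no deadlines, has makespan at most $2^{M-1}$ for all $q>105^2M$. Every centralized LMPC with horizon $N$, in the sense of Sec.~\ref{sec:lmpc}, needs at least $2^{M-5}/N$ iterations to reach this makespan.
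\end{proposition}

\begin{proof}
Let $x_{i,t+1}=x_{i,t}+u_{i,t}$, with $|u_{i,t}|\le1/4$ and $\X_i=[-1,2]$. Let $\G$ be the closed $1/4$-neighborhood of a Hamiltonian cycle $w_0,w_1,\dots$ of the cube graph on $\{0,1\}^M$. Edge $k$ is $[w_{k-1},w_k]$, with numbers taken modulo $2^M$. Put $m=2^{M-4}$, $x_S=w_0$ and $x_F=w_m$. The plan $x^0$ follows the long arc at speed $1/8$. The plan $y$ follows the short arc at the same speed and has makespan $8m=2^{M-1}$.

Take $L=1$, $\delta=1/8$ and $\varepsilon=1/32$. The plans in the proof of Corollary~\ref{cor:driftless} stay on the cycle and use inputs of size at most $1/8$. They are therefore robust, and $y$ is accessible. Each agent visits at most $9$ states in $x^0$, so $96+9=105$ cells suffice. Theorem~\ref{thm:main} gives the first claim.

Give each point of $\G$ the number of a nearest edge, choosing $0$ for $x_S$ and $m+1$ for $x_F$. One feasible step changes this number by at most $1$, because the two edges are within $3/4$ of each other. Going the long way takes at least $15m-1>8m$ steps. A plan with makespan at most $8m$ therefore visits number $m/2$. The numbers of the states of $x^0$ are at cyclic distance at least $m/2$ from it. By induction, every state executed by a centralized LMPC in iteration $q$ has a number within $qN$ of those of $x^0$. Hence $qN\ge m/2$.
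\end{proof}

\section{Conclusion}

We showed that decentralized LMPC can match every accessible plan while keeping persistent feasibility, finite-time convergence and execution without communication. The number of exploratory iterations is at most a sum of single-agent terms, and for $L=1$ this bound is sharp up to a constant factor. With a strict initial plan, a fine grid and no deadlines, the guarantee covers all strict plans of convex problems with controllable linear agents. For the vehicles of Sec.~\ref{sec:vehicles}, it covers all plans that are strictly feasible also between samples.

The results rely on exact models and on global solutions of the local problems. The bound grows exponentially with $L$ and with the state dimension of one agent, and the coordinator's search may be exponential in $M$. The best exponent for $L>1$ remains open.

\end{document}
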